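# Convergence Guarantees for Shallow ReLU Networks with Fewer Neurons than Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on the first layer of a depth 2 ReLU network with $S$ hidden neurons. The loss is quadratic, the $m$ data points are random in dimension $n$, the initialization is Gaussian, and the labels are chosen by an adversary who sees both the data and the initialization. Razborov proved convergence to a global minimum when $m\ll\min(S,\,nS^{1/4})$. We replace $nS^{1/4}$ by $nS^{1/2}$. When $S\gg n$ and every label is at most of the order of the initial output, we also remove the assumption $m\ll S$. Thus about $n$ neurons fit all bounded labelings of about $n^{3/2}$ points. For $n\ll S\ll n^2$ we further show that $m\approx nS^{1/2}$ is, up to logarithms, the exact threshold below which every neuron must stay close to its initial value.

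## 1 Introduction

Most proofs that gradient descent reaches zero training loss work in the neural tangent kernel (NTK) regime. One shows that the Jacobian is well conditioned at initialization and changes little within some ball, and then that the trajectory stays in this ball.

For ReLU networks this plan stops working when the examples outnumber the neurons. The ball must then be so large that it contains networks in which all neurons are inactive on some example. The Jacobian of such a network has a zero row. To go further, one has to use more about the trajectory than its length. We do this by showing that the trajectory, however the labels are chosen, resembles a Gaussian matrix at many scales.

### 1.1 Set-up

We use the model of [Raz22]. There are $m$ independent uniform points on the unit sphere of $\mathbb R^n$, with $m\le n^{O(1)}$, and one hidden layer of $S$ ReLU neurons. Input weights are standard Gaussian. Output weights are independent, centered and of order one, so the initial outputs are of order $S^{1/2}$. Only the input weights are trained.

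### 1.2 Previous work

The network has $nS$ trainable parameters, and convergence has been conjectured in most of the region $m\ll nS$; see the discussion and experiments in [Raz22]. In our normalization, the successive guarantees are $m\ll S^{1/6}$ [DZPS19], $m\ll n^{1/2}S^{1/4}$ [SY19], $m\ll n^{3/4}S^{1/4}$ [OS20], and

$$m\le \min\big(\tilde o(S),\ \tilde o(nS^{1/4})\big)\tag{1}$$

in [Raz22]. To our knowledge, (1) is the best published bound in this set-up. Razborov poses the relaxation of $m\ll S$ as an open problem.

### 1.3 Our contributions

**Theorem 1 (informal).** *Let $m\le\tilde o(nS^{1/2})$, and assume one of the following:*

1. *$m\le\tilde o(S)$ and $\|y\|\le\tilde O(m^{1/2}S^{1/2})$;*
2. *$n\le \tilde o(S)$ and $\|y\|_\infty\le\tilde O(S^{1/2})$.*

*Then, with probability $1-(nS)^{-\omega(1)}$ and simultaneously for all such labels $y$, gradient descent converges to a global minimum at a linear rate. Every neuron moves by a vanishing fraction of its length.*

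For bounded labels and $m\ge n$, the sufficient width drops from $\max(m,(m/n)^4)$ to $\max(n,(m/n)^2)$. This is smaller than $m$ throughout $n\ll m\ll n^2$. The permitted learning rate is also $S$ times larger than in [Raz22]. Theorem 3 shows that the last assertion of Theorem 1 fails beyond $nS^{1/2}$.

Our results concern the first layer, whereas [Raz22] also treats simultaneous training of both layers. We do not reach $m\approx nS$, and we do not claim that convergence itself fails beyond $nS^{1/2}$.

The proof has three main ingredients.

- We bound the change of the Jacobian through the spectral norm of the matrix of activation changes (Lemma 4). This gives the exponent $1/2$, provided no single example changes its activation on many neurons.
- At each scale $s$ we write the initialization as a coarse part plus Gaussian noise of size $s$. Given the coarse part, all trajectories driven by delocalized errors are approximated by $\exp(\tilde O(m/s))$ affine images of the noise. Isoperimetry then places each trajectory close to a typical sample of one of these Gaussians (Appendix C).
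- We split the derivative of ReLU into frequency bands and analyze each band at its own scale (Appendix D). This shows that the gradient is delocalized, which keeps the error delocalized and closes an induction.

### 1.4 Related research

Narrow networks have been treated in other models. Daniely obtains nearly optimal memorization of random sign labels under the hinge loss, from a duplicated and rescaled initialization [Dan19] or an orthogonal one [Dan20]. Bombari, Amani and Mondelli [BAM22] reach minimal over-parameterization for smooth activations, also from a duplicated and rescaled initialization. Dana, Bach and Pillaud-Vivien [DBP25] need only logarithmic width, but assume $n\ge\Omega(m^2)$. The ReLU results in [Ngu21, PC22] require at least $m$ neurons.

From [Raz22] we take the separation into quasirandom properties and a deterministic argument, and the uniform bounds on submatrices of the data. That paper also uses isoperimetry, for the NTK at initialization. Other borrowed tools are credited where they occur.

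## 2 Preliminaries and the main result

### 2.1 Notation

Put $\Lambda=\log(nS)$. Asymptotic statements refer to sequences of parameter values. We write $a\lesssim b$, or $a\le\tilde O(b)$, if $a\le\Lambda^Cb$ for some constant $C$. We write $a\le\tilde o(b)$, or $b\ge\tilde\omega(a)$, if $\Lambda^Ca/b\to0$ for every $C$.

A quantity is *negligible* if it is at most $(nS)^{-\omega(1)}$ in absolute value. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events may be intersected.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute value of an entry. We write $Z_\nu$ for the $\nu$th row of $Z$, viewed as a column vector, and $X^I$ for the submatrix with columns in $I$. Entrywise products and powers are denoted by $\circ$, and $\mathbf 1$ is the all-ones vector.

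### 2.2 Useful facts

All dimensions below are at most $(nS)^{O(1)}$. For a random variable $\zeta$, let $|\zeta|_*$ be its $L^{\Lambda^2}$ norm. Note that $|\zeta|\le e|\zeta|_*$ w.o.p. Let $\gamma,\gamma'$ be independent standard Gaussian vectors.

**Schur's inequality.** If $M,N$ are positive semi-definite (PSD) and $M$ has unit diagonal, then $M\circ N$ is PSD and $\|M\circ N\|\le\|N\|$.

**Matrix concentration** [Tro12]. If $Y_i$ are independent symmetric matrices with $\|Y_i\|\le b$, then w.o.p.
$$\Big\|\sum_i (Y_i-\mathbf EY_i)\Big\|\lesssim\Big\|\sum_i\mathbf EY_i^2\Big\|^{1/2}+b.\tag{2}$$
By truncation, if $v_i$ are independent vectors with $\|v_i\|^2\le b$ w.o.p., then w.o.p.
$$\Big\|\sum_i v_iv_i^\top\Big\|\lesssim\Big\|\sum_i\mathbf Ev_iv_i^\top\Big\|+b.\tag{3}$$
For fixed symmetric matrices $B_i$,
$$\Big|\,\big\|\textstyle\sum_i\gamma_iB_i\big\|\,\Big|_*\lesssim\big\|\sum_i B_i^2\big\|^{1/2}.\tag{4}$$

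**Gaussian concentration** [Led01]. If $\mathbf P[\gamma\in\mathcal G]\ge1/2$, then
$$\mathbf P[\operatorname{dist}(\gamma,\mathcal G)>t]\le e^{-t^2/2}.\tag{5}$$
An $L$-Lipschitz real function satisfies $|F(\gamma)-\mathbf EF|_*\lesssim L$.

**The Maurey–Pisier inequality** [Pis86]. If $F$ is a smooth Lipschitz map into a finite-dimensional normed space, then
$$\big|\,\|F(\gamma)-\mathbf EF\|\,\big|_*\le\tfrac\pi2\,\big|\,\|DF(\gamma)\gamma'\|\,\big|_*.\tag{6}$$

### 2.3 The model

The data $x_1,\dots,x_m$ are the columns of $X\in\mathbb R^{n\times m}$. For $W\in\mathbb R^{S\times n}$ and $z\in\mathbb R^S$, the output is $f(W)=\sigma(WX)^\top z$, where $\sigma(u)=\max(u,0)$.

For $B\in\mathbb R^{S\times m}$, define $J[B]:\mathbb R^{S\times n}\to\mathbb R^m$, and note the form of its adjoint:
$$(J[B]Z)_j=\sum_\nu z_\nu B_{\nu j}\langle Z_\nu,x_j\rangle,\qquad (J[B]^\top v)_\nu=z_\nu X(v\circ B_\nu).$$
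The Jacobian is $J(W)=J[\sigma'(WX)]$. Each occurrence of $\sigma'(0)$ may be given any value in $[0,1]$, and our results hold for all such choices. We have $f(W')-f(W)=\bar J(W'-W)$, where $\bar J$ is the average of $J$ over the segment $[W,W']$.

Gradient descent on $\frac12\|f(W)-y\|^2$ is the iteration
$$W_{t+1}=W_t-\eta J_t^\top e_t,\qquad J_t=J(W_t),\qquad e_t=f(W_t)-y.$$

### 2.4 Data, initialization and the main result

The $x_j$ are uniform on the unit sphere, and the entries of $W_0$ are standard Gaussian. The entries of $z$ are copies of a centered variable with sub-Gaussian norm $\tilde O(1)$ and variance $\tilde\Omega(1)$. All these variables are independent.

**Theorem 2.** *Let $n,S\ge\tilde\omega(1)$, $m\le n^{O(1)}$, and*
$$m\le\tilde o(nS^{1/2}),\qquad \min(m,n)\le\tilde o(S),\qquad 0<\eta\le\tilde o\Big(\frac n{(m+n)S}\Big).$$
*Then w.o.p. the following holds for every $y=y'+y''$ with*
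$$\|y\|\lesssim\sqrt{mS},\qquad\|y'\|_\infty\lesssim\sqrt S,\qquad\|y''\|\le\tilde o(S).\tag{7}$$
*The iterates converge to a global minimum, and for all $t$,*
$$\|e_t\|\le e^{-\tilde\Omega(\eta St)}\|e_0\|,\qquad\max_\nu\|(W_t-W_0)_\nu\|\le\tilde o(\sqrt n).$$

The three bounds in (7) are fixed in advance. The two cases of Theorem 1 correspond to $y'=0$ and $y''=0$. In particular, Theorem 2 contains the convergence guarantee of [Raz22] for the first layer.

**Theorem 3.** *Let $\tilde\omega(1)\le n\le S$, $\ \tilde\omega(nS^{1/2})\le m\le n^2$ and $0<\eta\le\tilde o(n/(mS))$. Then w.o.p. there are labels with $\|y\|_\infty\lesssim\sqrt S$ such that $\|(W_t-W_0)_\nu\|\gtrsim\sqrt n$ for some $t$ and $\nu$.*

Theorem 3 is proved in Appendix E.

## 3 Proof of the main result

By passing to subsequences, we may assume that either $m\le\tilde o(S)$ (the *wide case*) or $m\gtrsim S$ (the *narrow case*). In the narrow case $n\le\tilde o(S)$, and
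$$n\le S\lesssim m,\qquad\tilde\omega(n)\le m\le n^2.\tag{8}$$

Put $u=W_0X$, $A_0=\sigma'(u)$ and $H_0=J_0J_0^\top$. The limit kernel and its norm are
$$K=\mathbf E_\gamma\big[(X^\top X)\circ\big(\sigma'(X^\top\gamma)\,\sigma'(X^\top\gamma)^\top\big)\big],\qquad\|v\|_K=(v^\top Kv)^{1/2}.$$

### 3.1 Quasirandom properties

All properties in this section hold w.o.p. Properties (P1)–(P8) are proved in Appendix A, and (P9) in Appendices B–D.

#### 3.1.1 Properties used in both cases

These hold whenever $m\lesssim nS$.

**(P1) Data.** $|\langle x_j,x_l\rangle|\lesssim n^{-1/2}$ for $j\ne l$, and $\|X^I\|\lesssim1+\sqrt{|I|/n}$ for all $I$.

**(P2) Output layer.** $\|z\|_\infty\lesssim1$, $\ \|z\|^2\gtrsim S$, and $\|f(W_0)\|_\infty\lesssim\sqrt S$.

**(P3) Small pre-activations.** For all $j$, all $\nu\ne\nu'$ and all $a,a'\ge0$,
$$\#\{\nu:|u_{\nu j}|\le a\}\lesssim Sa+1,\qquad\#\{j:|u_{\nu j}|\le a,\ |u_{\nu' j}|\le a'\}\lesssim maa'+1.$$

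**(P4) NTK at initialization.** We have $I+X^\top X+\mathbf 1\mathbf 1^\top/n\preceq O(1)K$, $\ \|K\|\lesssim1+m/n$, and
$$\big\|K^{-1/2}H_0K^{-1/2}-\|z\|^2I\big\|\lesssim\sqrt{S(1+m/n)}.$$

We record three consequences of (P1). Separating the $n$ largest coordinates gives, for every $d\in\mathbb R^n$,
$$X^\top d=a+b,\qquad\|a\|_\infty\lesssim\|d\|/\sqrt n,\qquad\|b\|\lesssim\|d\|,\qquad|\operatorname{supp}b|\le n.\tag{9}$$
Testing against unit vectors $d$, we obtain for every $v\in\mathbb R^m$
$$\|Xv\|\lesssim\|v\|+\|v\|_1/\sqrt n,\qquad\|X\operatorname{diag}(v)X^\top\|\lesssim\|v\|_\infty+\|v\|_1/n.\tag{10}$$

#### 3.1.2 Further properties under (8)

**(P5) Slabs.** For all unit vectors $\theta$ and all $a\ge0$, $\ \#\{j:|\langle\theta,x_j\rangle|\le a/\sqrt n\}\lesssim ma+n$.

**(P6) Isotropy.** For all $\nu$, the matrices $XX^\top-\frac mnI$ and $X\operatorname{diag}((A_0)_\nu)X^\top-\frac m{2n}I$ have norm $\tilde O(\sqrt{m/n})$. Also $\|X\mathbf 1\|\lesssim\sqrt m$, $\ \|W_0\|\lesssim\sqrt S$, and every row of $W_0$ has norm at least $0.9\sqrt n$.

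**(P7) Quadratic kernel.** The following two matrices have norm $\tilde O(\sqrt m/n)$:
$$(X^\top X)^{\circ2}-\frac{\mathbf 1\mathbf 1^\top}n-I,\qquad K-\frac I4-\frac{X^\top X}4-\frac{\mathbf 1\mathbf 1^\top}{2\pi n}.$$

Call $r\in\mathbb R^m$ *flat* if $\|r\|_\infty\le m^{-1/2}$ and $|\mathbf 1^\top r|\le\sqrt n$.

**(P8) Weighted covariances.** For every flat $r$ we can write $X\operatorname{diag}(r)X^\top=M'+M''$, with $\|M'\|\lesssim n^{-1/2}$ and $\|M''\|_F\lesssim\sqrt m/n$.

#### 3.1.3 The gradient at reachable points

Assume the narrow case. For $Z\in\mathbb R^{S\times n}$ define
$$\|Z\|_{+}=\inf_{Z=Z'+Z''}\Big(\|Z'\|+\frac1{\sqrt n}\sum_\nu\|Z''_\nu\|\Big).$$
Define $\|Z\|_{F+}$ in the same way, with $\|Z'\|_F$ in place of $\|Z'\|$. Thus $\|Z\|_+\le\|Z\|_{F+}\le\|Z\|_F$.

Let $\mathcal L\subseteq\mathbb R^m$ be spanned by $\mathbf 1$ and the rows of $X$, and let $\Pi$ be the orthogonal projection onto $\mathcal L^\perp$. Define a seminorm on $\mathbb R^m$ by
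$$[v]=\inf\big\{\|v'\|_\infty+\|v''\|/\sqrt S\ :\ v-v'-v''\in\mathcal L\big\}.$$

Call $W$ *reachable* if $\|W-W_0\|_+\le\sqrt S$ and $W$ is the last term of a finite sequence that starts at $W_0$ and satisfies $W_{t+1}=W_t-J(W_t)^\top\xi_t+E_t$, where
$$\sum_t\|\xi_t\|_\infty\lesssim S^{-1/2},\qquad\sum_t\|E_t\|_F\le\sqrt S,\qquad\sum_t\|W_{t+1}-W_t\|_F\lesssim\sqrt m.\tag{11}$$
The $\xi_t$ and $E_t$ are otherwise arbitrary. Put
$$\mu=\sqrt{mS}/n+\sqrt{nS/m}.$$
The next property holds for any fixed choice of the logarithmic factors in (11).

**(P9) Delocalization.** For every reachable $W$ and every flat $r$, we can write $J(W)^\top r=\frac12z(Xr)^\top+U+Z$ with
$$\|UX\|_\infty\lesssim n^{-1/2},\qquad\|U\|\lesssim\sqrt{S/n},\qquad\|Z\|_{F+}\lesssim\mu.\tag{12}$$
Moreover,
$$\big[J_0(J(W)-J_0)^\top r\big]\lesssim\mu.\tag{13}$$

### 3.2 Deterministic part

Fix $X,W_0,z$ with the above properties, and labels satisfying (7). Note that $\|e_0\|\lesssim\sqrt{mS}$.

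#### 3.2.1 Stability of the Jacobian

**Lemma 4.** *Let $\Delta=W-W_0$. Let $D$ be the 0-1 matrix of the pairs $(\nu,j)$ with $|u_{\nu j}|\le|\langle\Delta_\nu,x_j\rangle|$, and let $c$ be its largest column sum. Then*
$$\|J(W)-J_0\|^2\lesssim c+\frac{m+S}n+\frac{m\|\Delta\|_F^2}{n^2}.\tag{14}$$
*Under the assumptions of Theorem 2, it follows that $\|J(W)-J_0\|\le\tilde o(\sqrt S)$ whenever*
$$\|\Delta\|_F\lesssim\sqrt m,\qquad\max_j\sum_\nu|\langle\Delta_\nu,x_j\rangle|\le\delta S,\qquad\delta\le\tilde o(1).\tag{15}$$

*Proof.* Activations change only on the support of $D$. By (10),
$$\|(J(W)-J_0)^\top v\|_F^2\lesssim\sum_\nu\big(\|v\circ D_\nu\|^2+\|v\circ D_\nu\|_1^2/n\big)\le\big(c+\|D\|^2/n\big)\|v\|^2.$$

By (9), $D\le D'+D''$ entrywise. Here $D'$ is the indicator of $|u_{\nu j}|\le a_\nu$ with $a_\nu=\tilde O(\|\Delta_\nu\|/\sqrt n)$, and $D''\le D$ has at most $n$ ones in each row. Row and column sums give $\|D''\|^2\le nc$. By (P3), $D'D'^\top$ is entrywise at most $mI+\tilde O(maa^\top+\mathbf 1\mathbf 1^\top)$. Hence $\|D'\|^2\lesssim m+m\|\Delta\|_F^2/n+S$, which proves (14).

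Under (15), split a column according to whether $|u_{\nu j}|\le\sqrt\delta$. Then (P3) and Markov's inequality give $c\lesssim\sqrt\delta S+1$. Every term of (14) is now $\tilde o(S)$. ∎

The next lemma is the usual path-length argument; compare [OS20, Raz22].

**Lemma 5.** *There is $\rho$ with $\sqrt m\le\rho\lesssim\sqrt m$, independent of the bounds chosen in (15), with the following property. If $W_0,\dots,W_T$ satisfy (15), then $\|e_t\|\le e^{-\tilde\Omega(\eta St)}\|e_0\|$ for $t\le T$, and*
$$\sum_{t<T}\|W_{t+1}-W_t\|_F\le\rho,\qquad\eta\sum_{t<T}\|e_t\|_K\lesssim\sqrt{m/S},\qquad\|W_{T+1}-W_T\|_F\le\sqrt{\min(m,n)}.$$

*Proof.* By (P4),
$$\|J_0^\top v\|_F^2=(1+o(1))\|z\|^2\|v\|_K^2\ge\Omega(\|z\|^2\|v\|^2),\qquad\|J_0\|^2\lesssim S(1+m/n).$$
For $t<T$ we have $e_{t+1}=e_t-\eta\bar JJ_t^\top e_t$. The set (15) is convex. So, by Lemma 4, both $\bar J^\top e_t$ and $J_t^\top e_t$ are within $o(\|J_0^\top e_t\|_F)$ of $J_0^\top e_t$. Also $\eta\|\bar J\|^2=o(1)$. Therefore
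$$\|e_{t+1}\|^2\le\|e_t\|^2-\eta\|J_t^\top e_t\|_F^2.$$
This gives the decay. It also gives $\|e_t\|-\|e_{t+1}\|\ge\Omega(\|z\|)\,\eta\|J_t^\top e_t\|_F$, and summing proves the first two bounds. The last one follows from $\eta\|J_T\|\|e_0\|\le\tilde o(\sqrt{mn/(m+n)})$. ∎

It now suffices to prove that all iterates satisfy (15). Indeed, Lemma 5 then gives convergence, and each neuron moves by at most
$$\|z\|_\infty\|X\|\,\eta\sum_t\|e_t\|\lesssim(1+\sqrt{m/n})\sqrt{m/S}\le\tilde o(\sqrt n).$$

In the wide case, $\|\Delta\|_F\le2\rho$ implies (15) with $\delta=2\rho/\sqrt S$. Induction with Lemma 5 finishes that case.

#### 3.2.2 Preparations for the narrow case

Let $\beta\le\tilde o(1)$ be such that the last bound in (7) is $\beta S$. Put
$$\alpha=\frac m{n\sqrt S},\qquad\varepsilon=\alpha+\sqrt{n/S}+\beta,\qquad R=\sqrt{m/S},\qquad p=R/\sqrt n.$$
Then
$$\varepsilon\le\tilde o(1),\qquad R\mu\le\varepsilon\sqrt S,\qquad p\lesssim Rp\le\varepsilon,\qquad Sp^2=\alpha\sqrt S,\qquad Sp\ge1.$$

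By (P1) and (P7), $\|v\|_K\lesssim\|v\|$ if $v\in\mathcal L^\perp$ or if $v$ has at most $n$ nonzero entries. In particular, $\|K^{1/2}\Pi\|\lesssim1$ and $\|\Pi J_0\|\lesssim\sqrt S$.

**Lemma 6.** *If $\|B\|_\infty\le1$ and each column of $B$ has at most $c$ nonzero entries, then*
$$\big[J[B]Z\big]\lesssim n^{-1/2}\min\Big(\sum_\nu\|Z_\nu\|,\ \sqrt c\,\|Z\|_F\Big).$$
*Also $[J_0Z]\lesssim\|Z\|_{F+}$.*

*Proof.* Split each $X^\top Z_\nu$ as in (9). Let $\ell$ be the displayed minimum. The parts $a$ contribute a vector with entries $\tilde O(\ell/\sqrt n)$. The parts $b$ contribute a vector of norm $\tilde O(\ell)$. Since $S\ge n$, the first claim follows. For the second, apply the first to $Z''$ and the bound $\|\Pi J_0\|\lesssim\sqrt S$ to $Z'$. ∎

**Lemma 7.** *Suppose $\|e\|\lesssim\sqrt{mS}$ and $e-e'-e''\in\mathcal L$, where $\|e'\|_\infty\lesssim\sqrt S$ and $\|e''\|\le S$. Then $e=r+h$ with $\|r\|_\infty\lesssim\sqrt S$ and $\|h\|_K\lesssim\|e''\|+\sqrt{nS}$.*

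*Proof.* The vector $e-e'-\Pi e''$ has norm $\tilde O(\sqrt{mS})$ and equals $X^\top d+c\mathbf 1$ for some $d,c$. By (P6), its squared norm is $\Omega(\frac mn\|d\|^2+mc^2)$. Thus $\|d\|\lesssim\sqrt{nS}$ and $|c|\lesssim\sqrt S$. Split $X^\top d=a+b$ by (9), and take $r=e'+a+c\mathbf 1$ and $h=\Pi e''+b$. ∎

#### 3.2.3 The induction

We prove the following for all $t$, with a constant $C_0$ specified at the end:
$$\|W_t-W_0\|_F\le\rho,\qquad\|W_t-W_0\|_+\le\varepsilon^{1/4}\sqrt S,\tag{16}$$
$$e_t=r_t+h_t,\qquad\|r_t\|_\infty\le\Lambda^{C_0}\sqrt S,\qquad\|h_t\|_K\le\sqrt\varepsilon\,S.\tag{17}$$
This suffices, because $\sum_\nu|\langle\Delta_\nu,x_j\rangle|\le\sqrt S\|\Delta\|_+$.

Assume (16) and (17) for $t<T$. A single step has length at most $\sqrt n\le\varepsilon\sqrt S$, so $W_T$ satisfies (15) with $\delta=2\varepsilon^{1/4}$. Lemma 5 therefore applies through time $T$, and it gives the first part of (16).

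**Step 1: the iterates are reachable.** Choose $T_0\lesssim1/(\eta S)$ so large that the decay in Lemma 5 makes $\|e_t\|_K$ negligible for $t\ge T_0$, together with the sum of $\eta\|e_t\|_K$ over these $t$. For such $t$ take $r_t=0$ and $h_t=e_t$. Put
$$\omega_t=\eta\big(\sqrt m\|r_t\|_\infty+|\mathbf 1^\top r_t|/\sqrt n\big).$$
By (P4), $|\mathbf 1^\top r_t|/\sqrt n\lesssim\|e_t\|_K+\|h_t\|_K$. Hence
$$\sum_{t<T}\omega_t\lesssim R,\qquad\eta\sum_{t<T}\|h_t\|_K\lesssim\sqrt\varepsilon.\tag{18}$$
Also $\|J_t^\top h_t\|_F\lesssim\sqrt S\|h_t\|_K$. So (11) holds with $\xi_t=\eta r_t$ and $E_t=-\eta J_t^\top h_t$, and every $W_t$ with $t<T$ is reachable.

**Step 2: the displacement.** Apply (12) to the flat vectors $\eta r_\tau/\omega_\tau$, omitting zero terms, and sum over $\tau<t$. For each $t\le T$ we obtain
$$\Delta:=W_t-W_0=zb^\top+U+Z+E,$$
$$\|UX\|_\infty\lesssim p,\qquad\|U\|\lesssim p\sqrt S,\qquad\|Z\|_{F+}\lesssim\varepsilon\sqrt S,\qquad\|E\|_F\lesssim\sqrt{\varepsilon S}.\tag{19}$$

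We bound the common drift $b$ separately. By Lemma 4, $\|J_0\Delta\|\le\|e_t-e_0\|+\sqrt S\|\Delta\|_F\lesssim\sqrt{mS}$. By (P6), the vector
$$XJ_0\Delta=\sum_\nu z_\nu X\operatorname{diag}((A_0)_\nu)X^\top\Delta_\nu$$
is within $\tilde O(\sqrt{m/n}\sqrt{mS})$ of $\frac m{2n}\Delta^\top z$. Hence $\|\Delta^\top z\|\lesssim\sqrt{nS}$. Since
$$\|(U+Z+E)^\top z\|\lesssim\sqrt S\,\|U+Z+E\|_+\lesssim\sqrt\varepsilon\,S,$$
we get $\|b\|\lesssim\sqrt\varepsilon$.

We may thus absorb $zb^\top$ into $E$ and keep (19). It follows that $\|\Delta\|_+\lesssim\sqrt{\varepsilon S}$, which proves (16) at time $T$.

**Step 3: the linearization error.** Let $q(W)=f(W)-f(W_0)-J_0(W-W_0)$. By (19) and (P3),
$$|q(W_0+U)_j|\lesssim\sum_{\nu:\,|u_{\nu j}|\le|\langle U_\nu,x_j\rangle|}|\langle U_\nu,x_j\rangle|\lesssim Sp^2\le\varepsilon\sqrt S.$$
We have $\|U\|_F\le\sqrt n\|U\|\lesssim\sqrt m$, so the whole segment from $W_0+U$ to $W_t$ satisfies (15). Therefore
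$$q(W_t)-q(W_0+U)=(\bar J-J_0)(Z+E),\qquad\|\bar J-J_0\|\le\tilde o(\sqrt S).$$
Use this operator bound on $E$ and on the Frobenius part of $Z$, and use Lemma 6 on the other part of $Z$. This gives
$$[q(W_t)]\le\tilde o(\sqrt{\varepsilon S}).\tag{20}$$

**Step 4: the error vector.** Put $\Xi_t=\eta\sum_{\tau<t}e_\tau$, so that $\|\Xi_t\|_K\lesssim R$. We have the identity
$$e_t=e_0-H_0\Xi_t-\eta\sum_{\tau<t}J_0(J_\tau-J_0)^\top(r_\tau+h_\tau)+q(W_t).$$
By (13) and (18), the terms with $r_\tau$ have total seminorm $\tilde O(\varepsilon\sqrt S)$. By Lemmas 4 and 6 and (18), the terms with $h_\tau$ have total seminorm $\tilde o(\sqrt{\varepsilon S})$. Finally, (P4) and (P7) give
$$\big\|\Pi\big(H_0-\tfrac14\|z\|^2I\big)\Xi_t\big\|\lesssim\big(\sqrt{Sm/n}+S\sqrt m/n\big)R\lesssim\varepsilon S.$$
Together with (20), this shows that for all $t\le T$
$$e_t=e_0-\tfrac14\|z\|^2\Xi_t+d_t,\qquad[d_t]\le\tilde o(\sqrt{\varepsilon S}).$$

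With $\kappa=\eta\|z\|^2/4\in(0,1)$, the solution of this recursion is
$$e_T=(1-\kappa)^Te_0+d_T-\kappa\sum_{t<T}(1-\kappa)^{T-1-t}d_t.$$
Hence $[e_T-(1-\kappa)^Te_0]\le\tilde o(\sqrt{\varepsilon S})$. Consequently $e_T-e'-e''\in\mathcal L$, where
$$\|e'\|_\infty\le\|f(W_0)-y'\|_\infty+\sqrt S,\qquad\|e''\|\le\tilde o(\sqrt\varepsilon\,S).$$

Lemma 7 now gives (17) at time $T$. Its bound on $\|r_T\|_\infty$ depends only on (7), (P1), (P2) and (P6), since the induction hypothesis entered only through $\tilde o$ terms. We choose $C_0$ according to that bound. The same application of Lemma 7 covers $T=0$. This proves Theorem 2. ∎

## 4 Conclusion

For bounded adversarial labels and $S\gg n$, gradient descent converges throughout $m\ll nS^{1/2}$, whether or not the examples outnumber the neurons. For $S\ll n^2$, Theorem 3 shows that a proof for larger $m$ must allow individual neurons to travel a distance comparable, up to logarithms, to their length.

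Three questions are left open here. The first is the true convergence threshold for adversarial labels, which might be smaller than $nS$. The second is whether the last condition in (7) can be dropped when $m\gg S$. The third is whether the delocalization argument extends to training both layers.

## Appendix A. Easy quasirandom properties

**(P1), (P2)** and the first half of **(P3)** are proved in [Raz22, Appendix B]. Those proofs use only $n,S\ge\tilde\omega(1)$ and $m\le n^{O(1)}$.

**(P3), second half.** W.o.p. the rows of $W_0$ have norm $(1+o(1))\sqrt n$ and pairwise angles $\pi/2+o(1)$. Given such a $W_0$, the pairs $(u_{\nu j},u_{\nu' j})$ are independent over $j$ and have density $O(1)$. Apply the Chernoff bound for the $\tilde O(1)$ dyadic values of $a,a'$ between $1/(mn)$ and $4\sqrt n$, and use monotonicity.

**(P4).** The first part follows [NMM21, Raz22]. We have $K_{jl}=g/4+g\arcsin(g)/(2\pi)$ with $g=\langle x_j,x_l\rangle$. Thus
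$$K=\frac14X^\top X+\frac1{2\pi}\sum_{k\ge0}c_k(X^\top X)^{\circ(2k+2)},\qquad c_k>0,\quad c_0=1,\quad\sum_kc_k=\frac\pi2.\tag{21}$$
All the matrices on the right are PSD and have norm at most $\|X\|^2$. By (P1) and $m\le n^{O(1)}$, a sufficiently high fixed power is within $o(1)$ of $I$. The matrix
$$Q=(X^\top X)^{\circ2}-\mathbf 1\mathbf 1^\top/n$$
is PSD, being the Gram matrix of the tensors $\varphi_j=x_jx_j^\top-I/n$. This proves both bounds on $K$.

The relative concentration is of the kind proved in [MZ20]. Given $X$ and $z$, the matrix $K^{-1/2}H_0K^{-1/2}$ is a sum of independent PSD matrices with means $z_\nu^2I$ and norms $\tilde O(1+m/n)$. Apply (2).

**(P5).** This is a standard tessellation estimate; compare [PV14]. For fixed $\theta$ and dyadic $a\in[n/m,2\sqrt n]$, the count is binomial with mean $O(ma)$. It exceeds $\Lambda^2ma$ with probability $e^{-\Omega(\Lambda^2n)}$. Take a union bound over a $(1/m)$-net of the sphere, which has $e^{O(n\Lambda)}$ points. Passing to the nearest net point at most doubles $a$.

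**(P6).** The bounds involving $X$ follow from (2), applied coordinatewise for $X\mathbf 1$, and from $\mathbf E_x[\sigma'(\langle w,x\rangle)xx^\top]=I/(2n)$. The bounds on $W_0$ follow from (3) and Gaussian concentration.

**(P7).** We have $\|\varphi_j\|_F\le1$ and $\mathbf E\langle\varphi_j,B\rangle^2\le2\|B\|_F^2/n^2$. Fix a partition $[m]=I\cup I'$. By (3), $\|\sum_{j\in I}\varphi_j\otimes\varphi_j\|\lesssim1$ w.o.p.

Condition on the points in $I$. The columns of the $I\times I'$ block of $Q$ are independent. Their squared norms are $\tilde O(m/n^2)$ w.o.p., and their second moment matrices have norm $\tilde O(n^{-2})$. By (3), the block has norm $\tilde O(\sqrt m/n)$ w.o.p.

By Markov's inequality, w.o.p. this bound holds for all but a negligible fraction of the partitions. The remaining blocks have norm at most $m$. The off-diagonal part of $Q$ is four times the average of the blocks, padded with zeros, and $Q_{jj}=1-1/n$. This proves the first bound. For $k\ge1$, row sums give $\|(X^\top X)^{\circ(2k+2)}-I\|\lesssim m/n^2$, so (21) gives the second.

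**(P8).** Let $P$ be an orthogonal projection of rank $i$, and put $B=P-\frac inI$. The variable $x^\top Bx$ is the conditional expectation of $\gamma^\top B\gamma/n$ given $\gamma/\|\gamma\|=x$. By Jensen's inequality, $\mathbf Ee^{\lambda x^\top Bx}\le e^{O(\lambda^2i/n^2)}$ for $|\lambda|\le n/4$.

Fix a flat $r$ and put $M_0=X\operatorname{diag}(r)X^\top-\frac{\mathbf 1^\top r}nI$. With probability at least $1-2e^{-\ell}$,
$$|\operatorname{tr}(PM_0)|=\Big|\sum_jr_jx_j^\top Bx_j\Big|\le O\Big(\frac{\sqrt{i\ell}}n+\frac\ell{n\sqrt m}\Big).$$
Take $\ell=\Lambda^2(m+ni)$ and a union bound over $n^{-10}$-nets of flat vectors and of projections. This gives $|\operatorname{tr}(PM_0)|\lesssim\sqrt{im}/n+i/\sqrt n$ for all $r,i,P$.

Hence the $i$th largest eigenvalue of $\pm M_0$ is at most $\tilde O(\sqrt m/(n\sqrt i)+n^{-1/2})$. Let $M''$ be the part of $M_0$ on the eigenvalues whose absolute value exceeds a large enough $\tilde O(n^{-1/2})$. Then $\|M''\|_F^2\lesssim\sum_{i\le n}m/(n^2i)\lesssim m/n^2$. The rest of $M_0$, together with the multiple of $I$, forms $M'$.

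## Appendix B. Estimates for one neuron

Throughout Appendices B–D we are in the narrow case. We fix $X$ and $z$ with those properties in (P1)–(P8) that do not involve $W_0$.

**Lemma 8.** *If $\|w\|\ge\sqrt n/2$, then for all $w'$ and $\xi$,*
$$\big\|X\big(\xi\circ(\sigma'(X^\top w)-\sigma'(X^\top w'))\big)\big\|\lesssim\|\xi\|_\infty\Big(\frac mn\|w-w'\|+\sqrt n\Big).$$
*Consequently, if all rows of $Y$ have norm at least $\sqrt n/2$, then*
$$\|(J(Y)-J(Y'))^\top\xi\|_F\lesssim\|\xi\|_\infty\Big(\frac mn\|Y-Y'\|_F+\sqrt{nS}\Big).\tag{22}$$

*Proof.* An activation can change only if $|\langle w,x_j\rangle|\le|\langle w-w',x_j\rangle|$. By (9) and (P5), there are $k\lesssim m\|w-w'\|/\sqrt n+n$ such indices. By (10), the norm is $\tilde O(\|\xi\|_\infty(\sqrt n+k/\sqrt n))$. ∎

**Lemma 9.** *Let $G=\sum_jg_j(\langle\gamma,x_j\rangle)x_j$ with bounded functions $g_j$. Let $v_j$ be the variance of the $j$th coefficient, and put $\lambda=\mathbf E\langle G,\gamma\rangle/n$. Then*
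$$|\lambda|\le\frac1n\sum_j\sqrt{v_j},\qquad\mathbf E\|G-\mathbf EG-\lambda\gamma\|^2\lesssim\sum_jv_j.$$

*Proof.* Let $a_k\in\mathbb R^m$ list the $k$th orthonormal Hermite coefficients of the $g_j$. The degree one part of $G$ is $M\gamma$, where $M=X\operatorname{diag}(a_1)X^\top$. Hence $\lambda=\operatorname{tr}M/n=\mathbf 1^\top a_1/n$, and
$$\mathbf E\|M\gamma-\lambda\gamma\|^2=a_1^\top Qa_1\lesssim\|a_1\|^2.$$
The part of degree $k\ge2$ has second moment $a_k^\top(X^\top X)^{\circ(k+1)}a_k$. By Schur's inequality, $\|(X^\top X)^{\circ(k+1)}\|\le\|Q\|+\|X\|^2/n\lesssim1$. Sum over $k$. ∎

### Frequency bands

We use a Littlewood–Paley type decomposition of $\sigma'$. Let $k(u)$ be the multiple of $e^{-u^2/2}\sin(\Lambda u)/u$ that has integral one. Its Fourier transform is
$$\hat k(\omega)=\frac{\mathbf P[|\omega+g|\le\Lambda]}{\mathbf P[|g|\le\Lambda]},$$
where $g$ is standard normal. Put $\chi_s(u)=\int_{-\infty}^{u/s}k$.

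Let $s_*\in[n/m,2n/m)$ be a power of two. The *scales* are $s=1,\frac12,\frac14,\dots,2s_*$. Define
$$\psi_s=\chi_{s/2}-\chi_s\quad(s<1),\qquad\psi_1(u)=\chi_{1/2}(u)-\tfrac12-a_*u,\qquad a_*=\mathbf E\chi_{1/2}'(g).$$
Then $|a_*|\lesssim1$, and
$$\sigma'(u)=\tfrac12+a_*u+\sum_s\psi_s(u)+\tilde O\big(e^{-u^2/(4s_*^2)}\big).\tag{23}$$

For $s<1$ and $0\le i\le3$ we have $|\psi_s^{(i)}(u)|\lesssim s^{-i}e^{-u^2/(4s^2)}$. Moreover,
$$\mathbf E\,\psi_s^{(i)}(u+s'g)\ \text{ is negligible, uniformly in }u\text{ and }s'\in[s/2,2s].\tag{24}$$
For $i\ge1$ this follows by Fourier inversion. The transform $\hat k(s\omega/2)-\hat k(s\omega)$ of $\psi_s'$ is negligible for $s|\omega|\le\Lambda/2$, and the Gaussian multiplier has a negligible tail elsewhere. For $i=0$, the expectation is negligible when $|u|\ge\Lambda^2$, and we integrate its derivative over the remaining interval.

The function $\psi_1$ is odd, its first three derivatives are $\tilde O(1)$, and $\mathbf E\psi_1^{(i)}(g)=0$ for $i=0,1,2$.

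For a flat vector $r$ put
$$\Phi_s(w)=X(r\circ\psi_s(X^\top w)),\qquad\text{so that}\qquad D\Phi_s(w)=X\operatorname{diag}\big(r\circ\psi_s'(X^\top w)\big)X^\top.$$

**Lemma 10.** *Let $w=c+s'\gamma$. Assume either that $s<1$, $\|c\|\ge0.8\sqrt n$ and $s'\in[s/2,2s]$, or that $s=s'=1$ and $c=0$. Then $\mathbf E\Phi_s(w)$ is negligible, and for every unit vector $\theta$,*
$$\big|\,\|D\Phi_s(w)\|\,\big|_*\lesssim(sn)^{-1/2},\qquad|\langle\theta,\Phi_s(w)\rangle|_*\lesssim n^{-1/2}.$$

*Proof.* For $s<1$, the indices with $|\langle c,x_j\rangle|>\Lambda^3s$ contribute negligibly in the norm $|\cdot|_*$, and we delete them. By (P5), we may therefore assume for every $s$ that $r$ has $\tilde O(ms)$ nonzero entries. The means of $\Phi_s(w)$ and $D\Phi_s(w)$ are negligible, by (24) or by the properties of $\psi_1$.

Put $b=s'\,r\circ\psi_s''(X^\top w)$ and $G=Xb$. The entries of $b$ are $\tilde O(1/(s\sqrt m))$. Since $ms\ge n$, (10) gives
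$$\|X\operatorname{diag}(b\circ b)X^\top\|\lesssim1/(sn).$$

Apply Lemma 9 to $G$. Its mean is negligible, and $\sum_jv_j\lesssim1/s$. Gaussian integration by parts gives
$$\lambda=\frac{s'^2}n\sum_jr_j\,\mathbf E\psi_s'''(\langle w,x_j\rangle).$$
This is negligible for $s<1$. For $s=1$ it is $\tilde O(|\mathbf 1^\top r|/n)\le\tilde O(n^{-1/2})$. Thus $\mathbf E\|G\|\lesssim s^{-1/2}$. By (10), the Lipschitz constant of $G$ as a function of $\gamma$ is $\tilde O(\sqrt m/n)\le\tilde O(1)$. Hence $|\,\|G\|\,|_*\lesssim s^{-1/2}$.

The derivative of $\gamma\mapsto D\Phi_s(w)$ in direction $\gamma'$ is $\sum_i\gamma_i'B_i$, where $B_i=\sum_jb_jX_{ij}x_jx_j^\top$. We have
$$\sum_iB_i^2=X\operatorname{diag}(b)\,Q\,\operatorname{diag}(b)X^\top+GG^\top/n.$$
Since $\|Q\|\lesssim1$, its norm is at most $\tilde O(1/(sn))+\|G\|^2/n$. Now (4) and (6) prove the first bound. The second follows from the first by applying (6) to $\langle\theta,\Phi_s(w)\rangle$. ∎

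For a matrix $Y$, let $\Phi_s(Y)$ be the matrix with rows $z_\nu\Phi_s(Y_\nu)$.

**Lemma 11.** *Suppose that $\|Y_\nu\|\ge\sqrt n/2$ and $\|D\Phi_s(Y_\nu)\|\lesssim(sn)^{-1/2}$ for all $\nu$. If $\|V-Y\|_F\lesssim\sqrt{ms}$, then $\|\Phi_s(V)-\Phi_s(Y)\|_{F+}\lesssim\mu$.*

*Proof.* Let $w=Y_\nu$ and $d\in\mathbb R^n$, and put $\ell=\|d\|/\sqrt n$. Consider
$$v=r\circ\big(\psi_s'(X^\top(w+d))-\psi_s'(X^\top w)\big).$$
All its entries are $\tilde O(1/(s\sqrt m))$. Outside the $n$ exceptional indices in (9), we have $|\langle d,x_j\rangle|\lesssim\ell$. By (P5), only $\tilde O(m(s+\ell))$ of these indices give non-negligible entries, and each such entry is $\tilde O(\min(1,\ell/s)/(s\sqrt m))$. Hence $\|v\|_1\lesssim(n+m\ell)/(s\sqrt m)$. By (10) and $ms\ge n$,
$$\|D\Phi_s(w+d)\|\lesssim\frac1{\sqrt{sn}}+\frac{\sqrt m\,\|d\|}{sn^{3/2}}.$$
Integrate along the segments $[Y_\nu,V_\nu]$ and sum over $\nu$:
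$$\sum_\nu\|\Phi_s(V_\nu)-\Phi_s(Y_\nu)\|\lesssim\frac{\sqrt{S\cdot ms}}{\sqrt{sn}}+\frac{\sqrt m\cdot ms}{sn^{3/2}}=(1+\alpha)\sqrt{mS/n}.$$
Dividing by $\sqrt n$ proves the lemma. ∎

## Appendix C. Trajectories are close to typical Gaussian matrices

### Removing the perturbation

Let $W$ be reachable, with a sequence as in (11). Define $V_0=W_0$ and $V_{t+1}=V_t-J(V_t)^\top\xi_t$. Call the last term $V$ the *companion* of $W$.

Each row of $V_t$ moves by at most $\tilde O(\|X\|\sqrt m\sum_t\|\xi_t\|_\infty)\le\tilde O(\alpha\sqrt n)$, so its norm stays above $\sqrt n/2$. Summing (22) shows that, for any matrices $Y_t$,
$$\sum_t\|(J(V_t)-J(Y_t))^\top\xi_t\|_F\lesssim\alpha\max_t\|V_t-Y_t\|_F+\sqrt n.\tag{25}$$
Take $Y_t=W_t$. Since $\alpha\le\tilde o(1)$, we get $\max_t\|V_t-W_t\|_F\lesssim\sqrt S$. It follows that, for every flat $r$,
$$\sum_t\|V_{t+1}-V_t\|_F\lesssim\sqrt m,\qquad\|V\|_+\lesssim\sqrt S,\qquad\|(J(W)-J(V))^\top r\|_F\lesssim\mu.\tag{26}$$

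### The approximation at one scale

Fix an $(nS)^{-10}$-net $\mathcal N$ of the flat vectors, with $|\mathcal N|\le e^{\tilde O(m)}$. For each scale $s<1$, enlarge the probability space so that
$$W_0=W^{(s)}+s\Gamma.$$
Here $W^{(s)}$ and $\Gamma$ are independent Gaussian matrices whose entries have variances $1-s^2$ and $1$.

**Lemma 12.** *W.o.p. the following holds for every scale $s<1$, every $r\in\mathcal N$ and every companion $V$. There are matrices $Y^-,Y^+$ with*
$$\|W_0-Y^-\|_F+\|V-Y^+\|_F\lesssim\sqrt{ms},\qquad\|\Phi_s(Y^+)-\Phi_s(Y^-)\|_F\lesssim\sqrt{m/(sn)}.\tag{27}$$
*Both $Y=Y^\pm$ satisfy the hypotheses on $Y$ in Lemma 11, and*
$$\|\Phi_s(Y)X\|_\infty\lesssim n^{-1/2},\qquad\|\Phi_s(Y)\|\lesssim\sqrt{S/n},\qquad\|J(W^{(s)})\Phi_s(Y)\|_\infty\lesssim\sqrt{S/n}.\tag{28}$$

*Proof.* Fix $s$ and condition on $W^{(s)}$. W.o.p. its rows have norm at least $0.85\sqrt n$.

A *schedule* is a sequence $\bar\xi_0,\dots,\bar\xi_{N-1}\in(nS)^{-10}\mathbb Z^m$ with $N\lesssim s^{-1/2}$ and $\sum_k\|\bar\xi_k\|_\infty\lesssim S^{-1/2}$. The logarithmic factors are fixed, large enough in terms of (11). There are at most $e^{\tilde O(m/s)}$ schedules.

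*A Gaussian trajectory for each schedule.* We define matrices $Y_k(\Gamma)$ row by row. Fix $\nu$ and write $\gamma=\Gamma_\nu$. The $\nu$th row of $Y_k$ is $c_k+s_k\gamma$, starting from $c_0=W^{(s)}_\nu$ and $s_0=s$. Put
$$G_k=-z_\nu X\big(\bar\xi_k\circ\sigma'(X^\top(c_k+s_k\gamma))\big),$$
$$c_{k+1}=c_k+\mathbf EG_k,\qquad s_{k+1}=s_k+\mathbf E\langle G_k,\gamma\rangle/n.$$
The quantities $c_k$ and $s_k$ do not depend on $\Gamma$.

Suppose $\|c_k\|\ge0.8\sqrt n$ and $s_k\in[s/2,2s]$. By (P5), only $\tilde O(ms)$ coefficients of $G_k$ have non-negligible variance. Lemma 9 gives $|s_{k+1}-s_k|\lesssim\|\bar\xi_k\|_\infty ms/n$. Also $\|c_{k+1}-c_k\|\lesssim\|\bar\xi_k\|_\infty m/\sqrt n$. By induction,
$$|s_k-s|\lesssim\alpha s,\qquad\|c_k-c_0\|\lesssim\alpha\sqrt n,$$
so the supposition holds for all $k$.

The second bound in Lemma 9 now gives
$$Y_{k+1}=Y_k-J(Y_k)^\top\bar\xi_k+F_k,\qquad\mathbf E\sum_k\|F_k\|_F\lesssim\sum_k\|\bar\xi_k\|_\infty\sqrt{Sms}\lesssim\sqrt{ms}.$$

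*Typical noise.* For a schedule and $r\in\mathcal N$, let $\mathcal G$ be the set of those $\Gamma$ for which:

1. $\sum_k\|F_k\|_F\lesssim\sqrt{ms}$;
2. $Y_0$ and $Y_N$ satisfy (28) and the hypotheses on $Y$ in Lemma 11;
3. for each $\nu$, the average of $\|D\Phi_s\|$ over the segment $[(Y_0)_\nu,(Y_N)_\nu]$ is $\tilde O((sn)^{-1/2})$.

Condition 1 has probability at least $0.9$ by Markov's inequality. Conditions 2 and 3 hold w.o.p., for the following reasons.

The rows have norm at least $\sqrt n/2$, as one sees by projecting them onto their centers. Lemma 10 gives the derivative bound and the first bound in (28). The rows of $\Phi_s(Y)$ are independent, and by Lemma 10 they have negligible means, norms $\tilde O(1)$ w.o.p., and second moment matrices of norm $\tilde O(1/n)$. So (3) gives the second bound in (28). Each coordinate of $J(W^{(s)})\Phi_s(Y)$ is a sum of $S$ independent terms with negligible means and $|\cdot|_*$ norms $\tilde O(n^{-1/2})$. Truncation and (2) give the third bound. Finally, Lemma 10 applies to each fixed convex combination of $(Y_0)_\nu$ and $(Y_N)_\nu$, so Minkowski's inequality gives condition 3.

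Thus $\mathbf P[\mathcal G]\ge1/2$. Apply (5) and a union bound over all schedules and all $r\in\mathcal N$. W.o.p., the actual $\Gamma$ is within Frobenius distance $\tilde O(\sqrt{m/s})$ of every one of the sets $\mathcal G$. The rest of the proof is deterministic.

*Comparison with a companion.* Let $V_0,\dots,V_T=V$ be any companion sequence. Set $t_0=0$. Let $t_{k+1}$ be the first $t>t_k$ with $\|V_t-V_{t_k}\|_F>\sqrt{ms}$, or $T$ if there is none. By (26), we reach $t_N=T$ with $N\lesssim s^{-1/2}$. Rounding the sums $\sum_{t_k\le t<t_{k+1}}\xi_t$ to the grid produces a schedule.

Choose $\Gamma^*$ in the corresponding set $\mathcal G$ with $\|\Gamma-\Gamma^*\|_F\lesssim\sqrt{m/s}$, and evaluate all $Y_k$ at $\Gamma^*$. Then
$$\|W_0-Y_0\|_F=s\|\Gamma-\Gamma^*\|_F\lesssim\sqrt{ms}.$$
Let $d=\max_k\|V_{t_k}-Y_k\|_F$. For $t_k\le t<t_{k+1}$ we have $\|V_t-Y_k\|_F\le d+\sqrt{ms}$. Subtract the two recursions, and use (25) and condition 1. Rounding costs less than $1$, so
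$$d\lesssim\sqrt{ms}+\alpha\big(d+\sqrt{ms}\big)+\sqrt n.$$
Since $\alpha\le\tilde o(1)$ and $n\le ms$, we get $d\lesssim\sqrt{ms}$.

Take $Y^-=Y_0$ and $Y^+=Y_N$. The first bound in (27) holds, and with (26) it gives $\|Y^+-Y^-\|_F\lesssim\sqrt m$. Condition 3 then gives the second bound. ∎

## Appendix D. The gradient is delocalized

We prove (P9). By (26) and Lemma 6, we may replace $W$ by its companion $V$. We may also assume $r\in\mathcal N$, since the rounding error is smaller than $\mu$. Call a matrix *small* if its $\|\cdot\|_{F+}$ norm is $\tilde O(\mu)$.

Let $M=X\operatorname{diag}(r)X^\top$. By (P5), the last term of (23) is non-negligible on only $\tilde O(n)$ examples per neuron. By (10), it contributes Frobenius norm $\tilde O(\sqrt{nS/m})$ to $J(V)^\top r$. Therefore
$$J(V)^\top r=\tfrac12z(Xr)^\top+a_*\operatorname{diag}(z)VM+\sum_s\Phi_s(V)+\text{small}.\tag{29}$$
The same formula holds with $W_0$ in place of $V$.

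**The scale $s=1$ and the linear term.** For each $r\in\mathcal N$, fix a decomposition $M=M'+M''$ as in (P8). By Lemma 10 and (3), a standard Gaussian matrix $Y$ satisfies w.o.p. the hypotheses on $Y$ in Lemma 11 and the first two bounds of (28), with $s=1$. It also satisfies $\|Y\|\lesssim\sqrt S$ and $\|YM'X\|_\infty\lesssim n^{-1/2}$ w.o.p.

By (5) and a union bound, w.o.p. for each $r\in\mathcal N$ there is such a $Y$ with $\|W_0-Y\|_F\lesssim\sqrt m$. Then $\|V-Y\|_F\lesssim\sqrt m$ as well. Put
$$U_1=a_*\operatorname{diag}(z)YM'+\Phi_1(Y).$$
This matrix satisfies both bounds required of $U$ in (12).

By Lemma 11, $\Phi_1(V)-\Phi_1(Y)$ is small. So is $VM-YM'$, because
$$\|(V-Y)M'\|_F\lesssim\sqrt{m/n}\le\mu,\qquad\|VM''\|_{F+}\le\|V\|_+\|M''\|_F\lesssim\mu.$$
These estimates also hold with $W_0$ in place of $V$ and the same $Y$.

**The scales $s<1$.** Let $Y_s^\pm$ be the matrices from Lemma 12. By Lemma 11 and (29),
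$$J(V)^\top r=\tfrac12z(Xr)^\top+U_1+\sum_{s<1}\Phi_s(Y_s^+)+\text{small},$$
$$J_0^\top r=\tfrac12z(Xr)^\top+U_1+\sum_{s<1}\Phi_s(Y_s^-)+\text{small}.$$
There are $O(\Lambda)$ scales, so the first line and (28) prove (12).

For (13), subtract the two lines. By Lemma 6, it remains to show that $[J_0Z_s]\lesssim\mu$ for $Z_s=\Phi_s(Y_s^+)-\Phi_s(Y_s^-)$. By (28),
$$\big[J(W^{(s)})Z_s\big]\lesssim\sqrt{S/n}\le\mu.$$

W.o.p. $\|(W_0-W^{(s)})X\|_\infty\lesssim s$. So, by (P3), each column of $A_0-\sigma'(W^{(s)}X)$ has $\tilde O(Ss+1)=\tilde O(Ss)$ nonzero entries. Lemma 6 and (27) give
$$\big[(J_0-J(W^{(s)}))Z_s\big]\lesssim\sqrt{\frac{Ss}n}\cdot\sqrt{\frac m{sn}}=\frac{\sqrt{mS}}n\le\mu.$$
This proves (13), and hence (P9). ∎

## Appendix E. Beyond $nS^{1/2}$ a neuron can be moved far

We prove Theorem 3. Its parameters satisfy (8), so (P1)–(P8) hold w.o.p. We may use (14) and Lemma 8, whose proofs need only these properties.

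**The labels.** Without looking at $X$, choose a neuron $\nu$ with $|z_\nu|\gtrsim1$ and a unit vector $\theta\perp(W_0)_\nu$. Put
$$v_j=\operatorname{sign}\langle\theta,x_j\rangle\cdot\operatorname{sign}u_{\nu j},\qquad y=f(W_0)-\sqrt S\,v.$$
Then $\|y\|_\infty\lesssim\sqrt S$ and $e_0=\sqrt S\,v$.

By symmetry, $\mathbf Ev_j=0$ and $\mathbf Ev_jx_j=0$. Thus w.o.p. $|\mathbf 1^\top v|+\|Xv\|\lesssim\sqrt m$. By (P4) and (P7), $\|J_0^\top e_0\|_F\lesssim S\sqrt m$. Also, w.o.p.,
$$\langle\theta,X(v\circ(A_0)_\nu)\rangle=\sum_{j:\,u_{\nu j}>0}|\langle\theta,x_j\rangle|\ge\Omega(m/\sqrt n).\tag{30}$$

**The error changes slowly.** For a large constant $C$, put $\tau=\Lambda^{-C}n/(m\sqrt S)$ and $T=\lfloor\tau/\eta\rfloor$. Then $\tau S\le\tilde o(1)$ and $\eta T\ge\tau/2$. Write $\Delta_t=W_t-W_0$ and $g_t=e_t-e_0$.

As long as $\|\Delta_t\|_F\le n\sqrt{S/m}$, inequality (14) with $c\le S$ gives $\|J(W)-J_0\|\lesssim\sqrt S$ on the segment $[W_0,W_t]$. Hence
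$$\|J_t\Delta_t-g_t\|\lesssim\sqrt S\|\Delta_t\|_F,\qquad\|J_t^\top e_0\|_F\lesssim S\sqrt m,\qquad\eta\|J_t\|^2=o(1).$$
Expanding the square of $\Delta_{t+1}=\Delta_t-\eta J_t^\top(g_t+e_0)$, we obtain
$$\|\Delta_{t+1}\|_F^2\le\|\Delta_t\|_F^2-\eta\|g_t\|^2+\tilde O(\eta)\big(S\|\Delta_t\|_F^2+S\sqrt m\,\|\Delta_t\|_F+\eta S^2m\big).$$
Summing, and using $\tau S\le\tilde o(1)$ and $\eta\le\tau$, gives
$$\max_t\|\Delta_t\|_F^2+\eta\sum_t\|g_t\|^2\lesssim\tau^2S^2m=\Lambda^{-2C}n^2S/m.$$
The hidden factor does not depend on $C$. So for large $C$ the assumption on $\|\Delta_t\|_F$ persists through time $T$.

**The neuron moves.** If $\|(\Delta_t)_\nu\|>\Lambda^{-C}\sqrt n$ for some $t\le T$, we are done. Otherwise, for large $C$, Lemma 8 shows that the lower bound in (30) remains valid for the activations at every time $t\le T$.

The term $e_0$ in $e_t=e_0+g_t$ therefore contributes $\Omega(\tau m\sqrt{S/n})$ to $-\langle\theta,(\Delta_T)_\nu\rangle/z_\nu$. By the Cauchy–Schwarz inequality, the terms $g_t$ contribute at most
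$$\|X\|\,\eta\sum_{t<T}\|g_t\|\lesssim\sqrt{m/n}\cdot\sqrt\tau\cdot\tau S\sqrt m=\sqrt{\tau S}\cdot\tau m\sqrt{S/n}$$
in absolute value, which is of lower order. Since $\tau m\sqrt{S/n}=\Lambda^{-C}\sqrt n$, we conclude that $\|(\Delta_T)_\nu\|\gtrsim\sqrt n$. ∎
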